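# The Price of Rank Invariance for Affiliated Potential Outcomes: Order log K for Rankings, at Most Four for the Best Action

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability of a potential outcome ranking (PoR) and the probability of achieving the best potential outcome (PoB) are identified under rank invariance, an assumption that rarely holds exactly. We ask what the resulting formulas say when K continuous potential outcomes are only affiliated, a condition that covers both rank invariance and independence. We prove that rank invariance overstates the probability that some alternative beats a given action by a factor of at most 4, for every K. For the probability that an individual departs from a given full ranking, the worst-case factor is of order exactly log K. More generally, the factor is O(1 + log τ) for any set of pairwise comparisons that τ actions cover, and this order is attained whenever the comparisons form a forest. If only pairs of outcomes are affiliated, the factor for the best action grows linearly in K. We obtain upper bounds on PoR and PoB, guarantees for the associated decision rules, and finite-sample confidence bounds.

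## Introduction

A decision-maker choosing among actions $1,\dots,K$ may care about how the potential outcomes (POs) $Y_1,\dots,Y_K$ of one individual are ordered. Kawakami and Tian (2026) proposed two metrics for this purpose:

$$S_{PoR}(\boldsymbol r)=\mathbb P(Y_{r_1}>\dots>Y_{r_K}),\qquad S_{PoB}(a)=\mathbb P(Y_a>Y_k\text{ for all }k\ne a).$$

They identified both under rank invariance (Heckman, Smith, and Clements 1997), which places each individual at the same quantile under every action. They also gave bounds that assume nothing about dependence. The assumption is restrictive, and their upper bounds equal 1 whenever the marginal distributions coincide.

Researchers who use rank invariance usually believe something weaker: an individual who does well under one action tends to do well under the others. A standard formalization is *affiliation*, also called multivariate total positivity (Karlin and Rinott 1980; Milgrom and Weber 1982). This leads to two questions.

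> **(Question 1).** *If the POs are affiliated, can an action be best for almost everyone although the rank-invariance formula says it is best for no one?*
>
> **(Question 2).** *Can this happen to a ranking?*

The answers differ. The first is no, uniformly in K: such an action is beaten for at least a quarter of the population. The second is yes. The share of exceptions can be of order $1/\log K$, and it cannot be of smaller order. Both answers are cases of one result on partial rankings.

Earlier work on positive dependence between POs has focused on two actions. Frandsen and Lefgren (2021) tighten the Makarov bounds (Fan and Park 2010) under stochastic increasingness. Mandel and Rodan (2026) show that several common dependence conditions do not justify bounds computed under independence, and they propose one that does. Liang (2026) selects a single coupling by a rank stickiness condition. De Santis, Fantozzi, and Spizzichino (2015) study the bivariate copulas under which stochastic dominance bounds $\mathbb P(Y_1\le Y_2)$ from below. We know of no earlier inequality of our type for many actions. We also show that our bound on PoB cannot follow from affiliation of pairs alone.

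Our proofs use the four functions theorem (Ahlswede and Daykin 1978) and the one-sided maximal inequality (Riesz 1932). The second-moment strategy is modeled on Córdoba's (1977) Kakeya estimate. The extremal example uses critical percolation on a tree (Lyons 1992), as do the Kakeya sets of Bateman and Katz (2008). All proofs are in Appendix A.

## Illustrating Example

**Educational Scenario.** A school offers courses A, B, C, and D. Every student would score higher in A or B than in C or D. The score quantiles of A exceed those of B only above the median. The score quantiles of C exceed those of D only below the median.

Under rank invariance, weaker students have B > A and stronger students have D > C. No student has the ranking A > B > C > D.

Now suppose one ability determines the scores in A and B, and an independent ability determines those in C and D. These POs are affiliated, and a quarter of the students have the ranking A > B > C > D.

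Theorem 3 nests this example inside itself. Table 1 shows the resulting PoR. With 32 actions, a majority shares a ranking that rank invariance declares impossible.

| K | 4 | 8 | 16 | 32 | 64 | 1024 |
|---|---|---|---|---|---|---|
| PoR under rank invariance | 0 | 0 | 0 | 0 | 0 | 0 |
| True PoR | 0.250 | 0.391 | 0.483 | 0.550 | 0.601 | 0.722 |

*Table 1: The affiliated models of Theorem 3.*

## Notations and Backgrounds

Let $F_k$ be the distribution function of $Y_k$, and let $Q_k(u)=\inf\{y:F_k(y)\ge u\}$. Write $U_k=F_k(Y_k)$ for the rank under action $k$. We write $|A|$ for Lebesgue measure, $\wedge$ and $\vee$ for coordinatewise minimum and maximum, and $\log$ for the natural logarithm.

**Assumption 1 (Continuity).** Each $F_k$ is continuous.

Then $U_k$ is uniform and $Y_k=Q_k(U_k)$ almost surely. We take the $F_k$ as identified, for instance by randomization or exogeneity of the action.

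**Assumption 2 (Affiliation).** Partition each axis of $(0,1]^K$ into finitely many intervals, and let $p(x)$ be the probability that $(U_1,\dots,U_K)$ falls in the cell with index $x$. For every such partition and all $x,y$,
$$p(x)\,p(y)\le p(x\wedge y)\,p(x\vee y).$$

This holds under rank invariance and under independence. It also holds when $Y_k=g_k(Z+\varepsilon_k)$, where the $g_k$ are increasing, $Z,\varepsilon_1,\dots,\varepsilon_K$ are independent, and the $\varepsilon_k$ have log-concave densities (Karlin and Rinott 1980). It places no restriction on the marginals.

**Rank-invariance formulas.** The identification formulas of Kawakami and Tian can be written as
$$\sigma(\boldsymbol r)=|\{u:Q_{r_1}(u)>\dots>Q_{r_K}(u)\}|,\qquad \eta(a)=|\{u:Q_a(u)>Q_k(u)\ \forall k\ne a\}|.$$
We use the next assumption only to express our results in terms of $\sigma$ and $\eta$.

**Assumption 3 (No ties).** For $i\ne j$, $\mathbb P(Y_i=Y_j)=0$ and $|\{u:Q_i(u)=Q_j(u)\}|=0$.

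## The Price of Rank Invariance

**Definition 1 (Partial ranking).** A partial ranking $G$ is a nonempty set of ordered pairs of distinct actions with no directed cycle. The pair $(i,j)$ asserts that $i$ is at least as good as $j$. The probability of an exception to $G$, and its value under rank invariance, are
$$V(G)=\mathbb P\big(Y_j>Y_i\text{ for some }(i,j)\in G\big),$$
$$V^{RI}(G)=\big|\{u:Q_j(u)>Q_i(u)\text{ for some }(i,j)\in G\}\big|.$$
The *cover number* $\tau(G)$ is the smallest size of a set of actions that meets every pair in $G$.

**Definition 2 (Price).** The price $\kappa(G)$ is the smallest constant such that $V^{RI}(G)\le\kappa(G)V(G)$ for all POs satisfying Assumptions 1 and 2.

**Example 1 (Best action).** Let $G=\{(a,k):k\ne a\}$. Then $\tau=1$. Under Assumption 3, $V=1-S_{PoB}(a)$ and $V^{RI}=1-\eta(a)$.

**Example 2 (Full ranking).** Let $G=\{(r_k,r_{k+1}):k<K\}$. Then $\tau=\lfloor K/2\rfloor$. Under Assumption 3, $V=1-S_{PoR}(\boldsymbol r)$ and $V^{RI}=1-\sigma(\boldsymbol r)$.

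**Example 3 (Top-m ranking).** For $m<K$, chain $r_1,\dots,r_m$ in order and compare $r_m$ with every remaining action. Then $\tau=\lceil m/2\rceil$.

In all three examples, the undirected graph of $G$ is a forest.

## Bounding PoB and PoR

**Bounds of PoB.** The first result does not depend on the number of competing actions.

**Theorem 1 (Best action).** *Under Assumptions 1 and 2, if all pairs in $G$ have the same first action, or all have the same second action, then $V(G)\ge V^{RI}(G)/4$. If Assumption 3 also holds, then for every $K$ and $a$,*
$$S_{PoB}(a)\le 1-\frac{1-\eta(a)}{4}.$$

For example, suppose that each of the $K-1$ rivals of $a$ has the higher quantile exactly on its own interval of length $1/(K-1)$. An upper bound obtained from one pair at a time, and valid under rank invariance, is at least $1-1/(K-1)$. This includes the upper bound of Kawakami and Tian. Theorem 1 gives $3/4$.

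The joint assumption is essential.

**Proposition 1 (Pairwise affiliation).** *If Assumption 2 is required only of each pair $(Y_i,Y_j)$, the price in Example 1 lies between $(K-1)/2$ and $4(K-1)$.*

**Bounds of PoR.** The next two theorems are our main result.

**Theorem 2 (Upper bound on the price).** *For every partial ranking $G$,*
$$\kappa(G)\le 20+560\log\big(1+\tau(G)/4\big).$$
*In particular, under Assumptions 1–3,*
$$S_{PoR}(\boldsymbol r)\le 1-\frac{1-\sigma(\boldsymbol r)}{C_K},\qquad C_K=20+560\log(1+K/8).$$

**Theorem 3 (Matching lower bound).** *Suppose the undirected graph of $G$ is a forest, and let $d=\lfloor\log_2\tau(G)\rfloor$. There are POs with differentiable $F_k$ that satisfy Assumptions 1–3 and have*
$$V^{RI}(G)=1,\qquad V(G)=p_d\le\frac4{d+4},$$
*where $p_0=1$ and $p_{m+1}=p_m-p_m^2/4$.*

**Corollary 1.** *For forests, $\kappa(G)=\Theta(1+\log\tau(G))$ with absolute constants. The price is $\Theta(\log K)$ for a full ranking. For a top-$m$ ranking it is $\Theta(\log(m+1))$, whatever $K$ is.*

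We have not optimized the constants in Theorem 2. Splitting $G$ into at most $2\tau$ stars and applying Theorem 1 gives $\kappa(G)\le8\tau$, which is better for small $\tau$.

**Remark (Margins and covariates).** Theorems 1 and 2 remain true if an exception means $Y_j>Y_i+\delta_{ij}$ for fixed constants $\delta_{ij}$, with $V^{RI}$ changed accordingly. The form of the comparison enters only through Lemma 2, whose proof is unchanged. If the assumptions hold given covariates, the inequalities can be applied conditionally and averaged.

**Remark (No converse).** Let $Z,Z'$ be independent standard normals and $\delta>0$. The POs $(Z+\delta,Z',Z-\delta)$ are affiliated and have $\sigma(1,2,3)=1$. Their PoR tends to 0 with $\delta$. So $\sigma$ alone gives no positive lower bound on PoR.

## Decision-Making and Estimation

The rules of Kawakami and Tian, applied through their identification formulas, maximize $\eta$ and $\sigma$. We can now say how large a majority these rules are guaranteed to detect.

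**Corollary 2 (Supermajorities).** *Under Assumptions 1–3:*

1. *If $S_{PoB}(a)>7/8$, then $a$ is the unique maximizer of $\eta$.*
2. *If $S_{PoR}(\boldsymbol r)>1-1/(2C_K)$, then $\boldsymbol r$ is the unique maximizer of $\sigma$. For every $K$, some model has $S_{PoR}(\boldsymbol r)\ge1-4/(\lfloor\log_2K\rfloor+3)$ and $\sigma(\boldsymbol r)=0$.*
3. *If $S_{PoR}(\boldsymbol r)>7/8$, then $|\{u:Q_{r_i}(u)>Q_{r_j}(u)\}|>1/2$ for all $i<j$.*

Thus maximizing $\sigma$ needs a supermajority of $1-\Theta(1/\log K)$. Ordering the actions by pairwise majority of their quantile curves needs only $7/8$, for every $K$.

**Estimation of Bounds.** Suppose we have $N_k$ independent draws from each $F_k$. Let $\hat Q_k$ be the empirical quantile function, set to $-\infty$ at arguments at most 0 and to $+\infty$ at arguments above 1. Put $\epsilon_k=\sqrt{\log(2K/\alpha)/(2N_k)}$ and
$$\hat V(G)=\big|\{u\in(0,1):\hat Q_j(u-\epsilon_j)>\hat Q_i(u+\epsilon_i)\text{ for some }(i,j)\in G\}\big|.$$

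**Proposition 2.** *Under Assumptions 1 and 2, with probability at least $1-\alpha$, $V(G)\ge\hat V(G)/\kappa(G)$ holds simultaneously for all $G$.*

Any of the upper bounds on $\kappa(G)$ above may be substituted.

## Conclusion

Under affiliation, the share of exceptions computed from rank invariance is a lower bound on the true share, up to a factor that we determine in order of magnitude for all forests. The factor is at most 4 for the choice of a best action and is of order $\log K$ for a full ranking.

Our bounds are optimal in their worst-case order. They are not claimed to be sharp for a given set of marginals. The best constants remain open. So does the price of partial rankings that are not forests, such as an unordered set of the $m$ best actions, for which we have only the upper bound of Theorem 2.

## Appendix A: Proofs

### Preliminaries

Events are identified with subsets of the rank space $(0,1]^K$. A box is a product of intervals of the form $(a,b]$.

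The four functions theorem has the following standard consequence. If $p\ge0$ on a finite product of chains satisfies $p(x)p(y)\le p(x\wedge y)p(x\vee y)$, then for all subsets $\mathcal A,\mathcal B$,
$$p(\mathcal A)\,p(\mathcal B)\le p(\mathcal A\wedge\mathcal B)\,p(\mathcal A\vee\mathcal B),\tag{1}$$
where $\mathcal A\wedge\mathcal B=\{x\wedge y:x\in\mathcal A,y\in\mathcal B\}$, and similarly for $\vee$. Applying (1) on a common grid gives the following.

**Lemma 1.** *Under Assumption 2, let $A,B,C,D$ be finite unions of boxes such that $x\wedge y\in C$ and $x\vee y\in D$ whenever $x\in A$ and $y\in B$. Then $\mathbb P(A)\mathbb P(B)\le\mathbb P(C)\mathbb P(D)$.*

Next we reduce exceptions to finitely many simple events.

**Lemma 2.** *Under Assumption 1, for every $\epsilon>0$ there are finitely many disjoint intervals $(l_t,r_t]\subset(0,1)$, of total length at least $V^{RI}(G)-\epsilon$, and pairs $(i_t,j_t)\in G$ such that $Q_{j_t}(l_t)>Q_{i_t}(r_t)$.*

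*Proof.* Discard the countably many discontinuities of the $Q_k$. Every remaining $u$ with $Q_j(u)>Q_i(u)$ lies in an interval $(l,r)$ with $0<l<r<1$ and $Q_j(l)>Q_i(r)$. By inner regularity, finitely many such intervals cover measure at least $V^{RI}(G)-\epsilon$. Cut them at all their endpoints. Each piece inherits the inequality by monotonicity. ∎

We call each $t$ a *witness*, and write
$$\Lambda_t=\{U_{i_t}\le r_t\},\quad B_t=\{U_{j_t}>l_t\},\quad E_t=\Lambda_t\cap B_t,\quad q_t=\mathbb P(E_t).$$
Almost surely on $E_t$ we have $Y_{j_t}>Y_{i_t}$. Hence $V(G)\ge\mathbb P(\bigcup_tE_t)$. Since the ranks are uniform,
$$q_t=(r_t-l_t)+\mathbb P(\Lambda_t^c\cap B_t^c).\tag{2}$$

We repeatedly use two facts. First, $x\wedge y\in\Lambda_t$ if either point is in $\Lambda_t$, and $x\vee y\in\Lambda_t$ if both are. Second, $x\vee y\in B_t$ if either point is in $B_t$, and $x\wedge y\in B_t$ if both are.

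Reflecting all ranks by $u\mapsto1-u$ preserves Assumption 2. Up to null sets, it preserves the form of $E_t$ and exchanges the roles of $i_t$ and $j_t$.

### Proof of Theorem 1

By reflection, assume that $U_{i_t}=U$ is the same variable for all witnesses. Order the witnesses from left to right, and let $L$ be their total length.

For each $s$, let $z_s$ be the smallest $z$ with $\mathbb P(r_s<U\le z,\ B_s)=q_s$. Put $z_s=1$ if there is none. In either case, (2) gives
$$z_s-r_s\le q_s+\mathbb P(\Lambda_s^c\cap B_s^c)=2q_s-(r_s-l_s),$$
so $z_s-l_s\le2q_s$.

Select the first witness. After selecting $s$, select the first $t$ with $r_t>z_s$, and continue in this way. Every witness interval lies in $(l_s,z_s]$ for some selected $s$. Therefore $L\le2\sum_sq_s$, where from now on only selected witnesses are considered.

Put $E=\bigcup_sE_s$ and $H_s=\bigcup_{t>s}E_t$. If $s$ is not the last selected witness, then $D_s=\{r_s<U\le z_s\}\cap B_s$ has probability $q_s$.

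Take $x\in E_s\cap H_s$ and $y\in D_s$. Then $x\wedge y\in E_s$. The point $x\vee y$ has $U\in(r_s,z_s]$ and lies in $B_t$ for some $t>s$. Since $z_s<r_t$, it lies in $E_t$. Lemma 1, after division by $q_s$, gives
$$\mathbb P(E_s\cap H_s)\le\mathbb P\big(E\cap\{r_s<U\le z_s\}\big).$$
The intervals $(r_s,z_s]$ are disjoint, so
$$\mathbb P(E)=\sum_s\big(q_s-\mathbb P(E_s\cap H_s)\big)\ge\sum_sq_s-\mathbb P(E).$$
Hence $V(G)\ge\mathbb P(E)\ge L/4$. Let $\epsilon\to0$ in Lemma 2. ∎

### Proof of Theorem 2

**Step 1: Selecting separated witnesses.** Fix a set $\mathcal C$ of $\tau$ actions that meets every pair in $G$, and let $L$ be the total length of the witnesses. Either those with $i_t\in\mathcal C$ or those with $j_t\in\mathcal C$ have total length at least $L/2$. By reflection, assume the former, and discard the other witnesses.

Let $J_t=(r_t-q_t,\ r_t+4q_t]$. By (2), $J_t$ contains $(l_t,r_t]$. Take a minimal subfamily of the $J_t$ with the same union, ordered by left endpoints. Its odd-numbered members are pairwise disjoint, and so are its even-numbered members. Keep the class with the larger total length, and number it from left to right. With $q=\sum_tq_t$ over the retained witnesses, we have $5q\ge L/4$, that is,
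$$q\ge L/20.\tag{3}$$

Define the windows $W_t=(r_t,r_t+4q_t]$. For $c\in\mathcal C$ and $u\in\mathbb R$, put
$$W^c=\bigcup_{s:\,i_s=c}W_s,\qquad M_c(u)=\sup_{a<u}\frac{|W^c\cap(a,u]|}{u-a}.$$
For $s<t$, we have $W_s\subset(0,r_t-q_t]$.

**Step 2: Bounding overlaps.** The following lemma is the main estimate.

**Lemma 3.** *For every retained $t$ and every $c\in\mathcal C$,*
$$\sum_{s<t,\ i_s=c}\mathbb P(E_s\cap E_t)\le\tfrac72\,q_t\,M_c(r_t).$$

*Proof.* Write $U=U_c$ and $m=M_c(r_t)$. Throughout, $s<t$ and $i_s=c$, so $\Lambda_s=\{U\le r_s\}$.

Lemma 1 with $A=E_s\cap E_t$ gives three inequalities:
$$\mathbb P(E_s\cap E_t)\,\mathbb P(B_s\cap\Lambda_t)\le q_sq_t,\tag{4}$$
$$\mathbb P(E_s\cap E_t)\,\mathbb P(\Lambda_s\cap B_t)\le q_sq_t,\tag{5}$$
$$\mathbb P(E_s\cap E_t)\,\mathbb P(U\in W_s,\ B_s,\ \Lambda_t)\le q_s\,\mathbb P(U\in W_s,\ E_t).\tag{6}$$
In (4), the meet lies in $E_s$ and the join in $E_t$. In (5), the meet lies in $E_t$ and the join in $E_s$. In (6), the meet lies in $E_s$ and the join in $\{U\in W_s\}\cap E_t$. We also have
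$$\mathbb P(B_s\cap\Lambda_t)\ge r_t-l_s\ge r_t-r_s\ge q_t.\tag{7}$$

Partition $(0,1]$ into intervals at $r_t$ and at the endpoints of these windows $W_s$. On each cell $I$, define the step functions
$$R=\mathbb P(\Lambda_t\mid U\in I),\qquad h=\mathbb P(B_t\mid\Lambda_t,\ U\in I),$$
with $h=1$ where $R=0$.

For cells $I<I'$, apply Lemma 1 to $\{U\in I'\}\cap\Lambda_t$ and $\{U\in I\}\cap\Lambda_t^c$. This shows that $R$ is nonincreasing. Applying it to $\{U\in I\}\cap\Lambda_t\cap B_t$ and $\{U\in I'\}\cap\Lambda_t\cap B_t^c$ shows that $h$ is nondecreasing. Moreover, $\mathbb P(U\in I,\ E_t)=\int_IRh$.

Choose the grid point $u_0\in[0,r_t]$ such that $R\ge1/2$ on $(0,u_0]$ and $R<1/2$ on $(u_0,r_t]$. We divide the indices $s$ into three groups.

*(a) $W_s\subset(0,u_0]$.* We may assume $u_0>0$. By (2),
$$\mathbb P(U\in W_s,\ B_s,\ \Lambda_t)\ge\int_{W_s}R-\mathbb P(\Lambda_s^c\cap B_s^c)\ge2q_s-q_s=q_s.$$
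So (6) gives $\mathbb P(E_s\cap E_t)\le\int_{W_s}h$.

Let $\bar h(u)=h(\min\{u,u_0\})$ on $(0,r_t]$. This function is nondecreasing, so each nonempty superlevel set is an interval ending at $r_t$. The set $W^c$ occupies at most a fraction $m$ of such an interval. Integrating over levels, this group contributes at most $m\int_0^{r_t}\bar h$.

Since $R\ge1/2$ on $(0,u_0]$,
$$\int_0^{u_0}h\le2\,\mathbb P(U\le u_0,\ E_t).$$
Since $h$ is nondecreasing,
$$h(u_0)(r_t-u_0)\le h(u_0)\,\mathbb P(U>u_0,\ \Lambda_t)\le\mathbb P(U>u_0,\ E_t).$$
Thus $\int_0^{r_t}\bar h\le2q_t$, and the group contributes at most $2mq_t$.

*(b) $r_s<u_0<r_s+4q_s$.* There is at most one such $s$. It satisfies $4q_s\le m(r_t-r_s)$. By (4) and (7), it contributes at most $mq_t/4$.

*(c) $r_s\ge u_0$.* Let $\Delta=\max\{\mathbb P(B_s\cap\Lambda_t),\ \mathbb P(\Lambda_s\cap B_t)\}$. By (2) and the choice of $u_0$,
$$\Delta\ge\mathbb P(\Lambda_s\cap\Lambda_t^c)-\mathbb P(\Lambda_t^c\cap B_t^c)\ge\tfrac12(r_s-u_0)-q_t.$$
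Together with (7), this gives
$$r_t-u_0=(r_t-r_s)+(r_s-u_0)\le\Delta+2(\Delta+q_t)\le5\Delta.$$
By (4) and (5), $\mathbb P(E_s\cap E_t)\le5q_sq_t/(r_t-u_0)$. The windows of this group lie in $(u_0,r_t]$, so $4\sum_sq_s\le m(r_t-u_0)$. The group contributes at most $5mq_t/4$.

The three contributions add up to $7mq_t/2$. ∎

**Step 3: Summing the maximal functions.** Let $\Gamma=\bigcup_t(r_t-q_t,r_t]$. This set has measure $q$ and meets no window. Consequently $M_c(u)\ge M_c(r_t)$ for $u\in(r_t-q_t,r_t]$, and
$$\sum_tq_tM_c(r_t)\le\int_\Gamma M_c.$$

Put $w_c=|W^c|$. Riesz's one-sided maximal inequality states that $|\{M_c>\lambda\}|\le w_c/\lambda$ for $\lambda>0$. We have $M_c\le1$ everywhere and $M_c=1$ on $W^c$. Hence, for $0<\lambda<1$,
$$|\Gamma\cap\{M_c>\lambda\}|\le\min\{q,\ w_c(1/\lambda-1)\}.$$
Integrating over $\lambda$ gives $\int_\Gamma M_c\le w_c\log(1+q/w_c)$, read as 0 when $w_c=0$. This expression is concave in $w_c$, and $\sum_cw_c=4q$. By Jensen's inequality,
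$$\sum_{c\in\mathcal C}\sum_tq_tM_c(r_t)\le4q\log(1+\tau/4).\tag{8}$$

**Step 4: The second moment.** Let $N=\sum_t\mathbb I(E_t)$. Then $\mathbb E[N]=q$. Lemma 3 and (8) give
$$\mathbb E[N^2]=q+2\sum_{s<t}\mathbb P(E_s\cap E_t)\le q\big(1+28\log(1+\tau/4)\big).$$
By the Cauchy–Schwarz inequality and (3),
$$V(G)\ge\mathbb P(N>0)\ge\frac{\mathbb E[N]^2}{\mathbb E[N^2]}\ge\frac{L}{20+560\log(1+\tau/4)}.$$
Let $\epsilon\to0$ in Lemma 2. The bound on PoR follows from Example 2. ∎

### Proof of Theorem 3

**Ranks.** Take the complete binary tree of depth $d$. Assign $(0,1]$ to the root, and assign the two halves of each vertex's interval $I_v$ to its children. The leaf intervals $I_t=(l_t,r_t]$, for $t=1,\dots,2^d$, partition $(0,1]$.

Attach a variable $Z_v$ to each vertex, uniform at the root, by the following rule:

- If $Z_v\in I_v$, both children receive fresh independent uniform draws from $I_v$.
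- Otherwise, both children copy $Z_v$.

Every $Z_v$ is then uniform on $(0,1]$.

Call a leaf $t$ a *hit* if $Z_t\in I_t$. If $Z_v\notin I_v$, there is no hit below $v$. For $v$ at height $m$, let $p_m$ be the probability of a hit at or below $v$, given $Z_v\in I_v$. Then $p_0=1$. Each child independently lands in its own interval with probability $1/2$, so
$$p_{m+1}=1-(1-p_m/2)^2=p_m-p_m^2/4.$$
It follows that $1/p_{m+1}=1/p_m+1/(4-p_m)\ge1/p_m+1/4$. Hence $p_d\le4/(d+4)$.

**Outcomes.** By König's theorem, the forest $G$ has a matching of size $\tau(G)$. Choose $2^d$ of its pairs and index them by the leaves as $(i_t,j_t)$.

Contracting these pairs leaves an oriented forest, which has no directed cycle. We can therefore assign distinct integers to the contracted vertices, decreasing along every remaining pair. Let $b_k$ be the integer assigned to action $k$.

Let $\phi$ be the inverse of $y\mapsto3y^2-2y^3$ on $[0,1]$, and put
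$$g_t(u)=u+\tfrac12u(1-u)(u-l_t)(r_t-u).$$
Then $g_t'\ge1/4$, so $g_t$ is an increasing diffeomorphism of $[0,1]$. Also, $g_t(u)>u$ exactly when $l_t<u<r_t$. Define
$$Y_{i_t}=b_{i_t}+\phi(Z_t),\qquad Y_{j_t}=b_{j_t}+\phi(g_t(Z_t)),$$
and $Y_k=b_k+\phi(Z_{\text{root}})$ for the other actions.

The marginals are differentiable, and Assumption 3 holds. Only the chosen pairs can have exceptions. Up to a null set, pair $t$ has one exactly when leaf $t$ is a hit. Thus $V(G)=p_d$. Moreover, $Q_{j_t}>Q_{i_t}$ on the interior of $I_t$, so $V^{RI}(G)=1$.

**Affiliation.** Given partitions of the $K$ axes, take a common refinement that includes all endpoints of the $I_t$. The cells containing the $Z_v$ form a Markov process on the tree. The transition probability from cell $a$ at $v$ to cell $b$ at a child is $|b|/|I_v|$ if $a,b\subset I_v$, and $\mathbb I(a=b)$ otherwise.

The support of this matrix is closed under $\wedge$ and $\vee$. On the support, its entries depend only on $b$. So the matrix satisfies the inequality in Assumption 2, and so does the joint probability array, which is a product of such factors and the root's marginal.

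Each rank $U_k$ equals one of the $Z_v$. The map from the fine cells of $(Z_v)$ to the given cells of $(U_k)$ therefore commutes with $\wedge$ and $\vee$. Applying (1) to two fibers of this map yields Assumption 2. ∎

Corollary 1 follows from Theorems 2 and 3 and Examples 2 and 3.

### Proof of Proposition 1

For the upper bound, apply Theorem 1 to each of the $K-1$ pairs and add.

For the lower bound, take $a=1$ and $n=K-1$. For $t=1,\dots,n$, put
$$r_t=\tfrac12+\tfrac t{2n},\qquad l_t=r_t-\tfrac1{2n},\qquad\theta_t=\tfrac1{2nr_t}\le\tfrac1n.$$
Let $U_1$ and $\xi$ be independent uniforms, and set $B_t=\{U_1>r_t\}\cup\{\xi\le\theta_t\}$. Then $\mathbb P(B_t)=1-l_t$.

Using independent noise for each $t$, draw $U_{t+1}$ uniformly from $(l_t,1]$ on $B_t$, and uniformly from $(0,l_t]$ otherwise. All ranks are uniform.

The pair $(U_1,U_{t+1})$ is affiliated because $\mathbb P(B_t\mid U_1)$ is nondecreasing. The events $B_s$ and $B_t$ are increasing in the independent variables $(U_1,-\xi)$, so they are nonnegatively correlated. The density of $(U_{s+1},U_{t+1})$ is constant on each of four blocks, and this correlation is exactly the condition for its affiliation.

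For small $\epsilon>0$, set $Y_1=U_1$ and
$$Y_{t+1}=\begin{cases}U_{t+1}-2,&U_{t+1}\le l_t,\\ r_t-\epsilon+\epsilon U_{t+1},&U_{t+1}>l_t.\end{cases}$$
The event $Y_{t+1}>Y_1$ requires $B_t$ and $U_1<r_t$, and hence $\xi\le1/n$. So $V\le1/n$. On the other hand, $Q_{t+1}>Q_1$ on $(l_t,r_t-\epsilon)$, so $V^{RI}\ge1/2-n\epsilon$. Let $\epsilon\to0$. ∎

### Proof of Corollary 2

For part 1, Theorem 1 gives $\eta(a)>1/2$, and the values of $\eta$ sum to 1.

For part 2, Theorem 2 likewise gives $\sigma(\boldsymbol r)>1/2$. The stated model is that of Theorem 3 with $d=\lfloor\log_2K\rfloor-1$.

For part 3, each single pair $(r_i,r_j)$ with $i<j$ has $V<1/8$. Theorem 1 gives $V^{RI}<1/2$ for that pair. ∎

### Proof of Proposition 2

Let $\hat F_k$ be the empirical distribution function. Massart's (1990) inequality gives $\mathbb P(\sup_y|\hat F_k(y)-F_k(y)|>\epsilon_k)\le2e^{-2N_k\epsilon_k^2}=\alpha/K$. With probability at least $1-\alpha$, none of these $K$ events occurs. In that case,
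$$\hat Q_k(u-\epsilon_k)\le Q_k(u)\le\hat Q_k(u+\epsilon_k)$$
for all $k$ and all $u\in(0,1)$. Hence $\hat V(G)\le V^{RI}(G)\le\kappa(G)V(G)$ for every $G$. ∎
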